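# An Edgeworth Expansion to Order 1/n for the Adaptive Monte Carlo Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arouna proved that a Monte Carlo average whose parameter is learned during the simulation obeys the same central limit theorem as the oracle average, which uses the limiting parameter from the start. We compute the difference between the two laws. We assume that all moments are finite, that the law of the integrand is smooth in the parameter and has a density component, and that the limiting parameter is a critical point of the variance.

If the parameter converges at rate $n^{-\beta}$ in every $L^p$, with $0<\beta\le 1/2$, the two studentized statistics are at Kolmogorov distance $O(n^{-2\beta+\varepsilon})$, and the exponent $2\beta$ is optimal. Suppose further that $\beta=1/2$, that the parameter varies slowly, and that it satisfies a quantitative central limit theorem jointly with the average. Then the difference is an explicit term of order $1/n$, up to $O(n^{-1-\eta})$ for some $\eta>0$.

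We verify these hypotheses for Arouna's truncated Robbins–Monro algorithm with steps $\alpha/n$ and $\alpha$ large enough, under conditions on the truncation radii and on the payoff, which may be discontinuous. The correction then does not depend on $\alpha$, and estimating it gives two-sided intervals with coverage error $o(1/n)$.

KEY WORDS: adaptive Monte Carlo, importance sampling, Edgeworth expansion, self-normalized martingales, coverage error, truncated stochastic algorithms.

## 1 Introduction

A simulated price is reported with a confidence interval, and the user needs to know how reliable that interval is. In the adaptive method of Arouna [1], the target is written as $V=\mathbb E\,g(\theta,Z)$ with a free parameter $\theta$. One run serves both to tune $\theta$ and to estimate $V$:

$$
S_n=\frac1n\sum_{k=1}^n g(\theta_{k-1},Z_k),\qquad
\sigma_n^2=\frac1n\sum_{k=1}^n g^2(\theta_{k-1},Z_k)-S_n^2,\qquad
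T_n=\frac{\sqrt n\,(S_n-V)}{\sigma_n}. \tag{1}
$$

By the main theorem of [1], if $\theta_k\to\theta^*$ almost surely and suitable moment conditions hold, then $T_n$ is asymptotically standard normal. The same is true of the oracle statistic $T_n^*$, computed with $\theta_k\equiv\theta^*$. The theorem does not say how much the learning changes the level of the interval. A Berry–Esseen bound would not say so either, because the two-sided coverage error of the oracle is already $O(1/n)$.

We refine the theorem to that order. Under the moment, smoothness, criticality and convergence hypotheses (A)–(D) below, which are stronger than those of [1], we prove that

$$
\mathbb P(T_n\le x)-\mathbb P(T_n^*\le x)
=\frac{\Phi'(x)}{n}\left(\frac{b^\top Hb}{2}\,x+\frac{b\cdot\nabla m_3(\theta^*)}{3}\,x^3\right)+O(n^{-1-\eta}).
$$

Here $H$ is the Hessian of the normalized variance, $m_3$ is the normalized third moment, and $b$ is the limiting covariance between the normalized errors of $\theta_n$ and $S_n$. The limiting variance of $\theta_n$ does not appear. It contributes a larger term, of order $(\log n)/n$, when one divides by the true limiting standard deviation instead of $\sigma_n$.

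Section 2 collects the tools on independent variables. Section 3 discusses earlier work, then states and proves the main theorem. Section 4 applies it to Gaussian importance sampling. Section 5 gives a corrected interval and an example in closed form.

## 2 Expansions and smoothing for independent variables

We write $\Phi$ for the standard normal distribution function, $N$ for a standard normal variable, $|\cdot|$ for the Euclidean norm and $\|\cdot\|_p$ for the $L^p$ norm, $1\le p<\infty$. A quantity is *negligible* if it is $O(n^{-A})$ for every $A$.

The laws we consider satisfy

$$
\mu(dy)\ge c_0|I|^{-1}\mathbf 1_I(y)\,dy \tag{2}
$$

for some $c_0\in(0,1)$ and some bounded interval $I$ of positive length.

**Theorem 1** ([2]; [6, Chapter 2]). *Let $\mu$ satisfy (2) and have mean $0$, variance $1$ and all moments finite. Let $\kappa_3,\kappa_4$ be its third and fourth cumulants. The Student statistic $T_n^*$ of an i.i.d. sample from $\mu$, with divisor $n$ in the variance, satisfies uniformly in $x$*

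$$
\mathbb P(T_n^*\le x)=\Phi(x)+\Big(\frac{p_1(x)}{\sqrt n}+\frac{p_2(x)}{n}\Big)\Phi'(x)+O(n^{-3/2}), \tag{3}
$$

*where*

$$
p_1(x)=\frac{\kappa_3}{6}(2x^2+1),\qquad
p_2(x)=x\Big[\frac{\kappa_4}{12}(x^2-3)-\frac{\kappa_3^2}{18}(x^4+2x^2-3)-\frac{x^2+3}{4}\Big].
$$

**Remark 2.1.** We also use two classical inequalities. Burkholder's inequality gives $\|\sup_k|\sum_{i\le k}\xi_i|\|_p^2\le C_p\sum_i\|\xi_i\|_p^2$ for martingale differences $\xi_i$ and $p\ge2$. Esseen's concentration inequality (see [11]) states that, for every real random variable $\xi$,

$$
\sup_y\mathbb P(y\le\xi\le y+\ell)\le C\ell\int_{|t|\le1/\ell}|\mathbb Ee^{it\xi}|\,dt. \tag{4}
$$

Fix a real, even Schwartz function $\psi$ whose Fourier transform equals $1$ on $[-1,1]$. Put $\Psi(y)=\int_{-\infty}^y\psi$, and for a bounded measurable $F$ on $\mathbb R^2$ put

$$
F_\ell(s,q)=\int F(s+\ell t,q)\psi(t)\,dt .
$$

**Lemma 1.** *Let $(A_r,B_r)=\sum_{i\le r}(Y_i,Y_i^2)$, where the $Y_i$ are i.i.d. with a law satisfying (2). Fix $\varepsilon>0$. If $r\le n$, $1\le\ell\le n^{-\varepsilon}\sqrt r$ and $0\le F\le1$, then $\mathbb E(F-F_\ell)(A_r,B_r)$ is negligible. This holds uniformly in $r,\ell,F$ and in the law, for given $c_0$ and $I$.*

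*Proof.* We use the usual splitting: draw each $Y_i$ uniformly on $I$ with probability $c_0$, and from a residual law otherwise. Since $r\ge n^{2\varepsilon}$, the number $m$ of uniform draws is at least $c_0r/2$ outside an event of negligible probability. Condition on which draws are uniform and on the values of the others.

Let $\nu$ be the law of the sum of $m$ independent copies of $(Y,Y^2)$, with $Y$ uniform on $I$. Let $\nu'$ be its convolution with $\ell^{-1}\psi(\cdot/\ell)$ in the first coordinate. It suffices to show that $\nu-\nu'$ has negligible total variation.

By van der Corput's lemma, the characteristic function $\chi$ of $(Y,Y^2)$ satisfies $|\chi(t)|\le C|t|^{-1/2}$. The covariance of $(Y,Y^2)$ is nondegenerate and $|\chi|<1$ away from the origin. Hence also $|\chi(t)|\le\exp(-c\min(|t|^2,1))$. So $\nu-\nu'$ has a density bounded by

$$
C\int_{|t_1|\ge1/\ell}|\chi|^m\le Ce^{-c(m-5)/\ell^2}\int_{\mathbb R^2}|\chi|^5\le Ce^{-c'n^{2\varepsilon}}.
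$$

Its variation on $[-n^2,n^2]^2$ is therefore negligible. So is its variation outside this square, because $\nu$ is supported in $[-Cn,Cn]^2$, $\ell\le\sqrt n$, and $\psi$ is a Schwartz function. ∎

## 3 The framework

Lapeyre and Lelong [7] replaced the hypotheses of [1] by local moment conditions. Delyon and Portier [4] proved that a wide class of adaptive importance samplers attains the asymptotic variance of the oracle. These results identify the limit law and give no expansion.

For general martingales, Berry–Esseen bounds are available (see [3], and [5] for the self-normalized case), but they do not resolve terms smaller than $n^{-1/2}$. One-term expansions were obtained by Mykland [9, 10] for smooth test functions, and by Yoshida [15] through Malliavin calculus. For sequentially designed linear models, Woodroofe [13] and Woodroofe and Coad [14] expand coverage probabilities averaged over a prior. A first-order expansion for Gaussian bandits appears in [12]. We know of no earlier expansion to order $1/n$ for the statistic (1).

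Let $(\mathcal F_k)$ be a filtration. Each $Z_k$ is $\mathcal F_k$-measurable, independent of $\mathcal F_{k-1}$, and distributed as $Z$. The sequence $(\theta_k)_{k\ge0}$ is adapted with values in $\mathbb R^d$, the point $\theta^*$ is deterministic, and $g$ is measurable. We first assume:

**(A)** $\mathbb E\,g(\theta,Z)=V$ for every $\theta$, and $\sigma^2=\operatorname{var}g(\theta^*,Z)\in(0,\infty)$.

Let $\mu_\theta$ be the law of $X(\theta,Z)=(g(\theta,Z)-V)/\sigma$. Put

$$
m_p(\theta)=\int y^p\,d\mu_\theta,\qquad X_k=X(\theta_{k-1},Z_k),\qquad M_n=\sum_{k\le n}X_k,\qquad Q_n=\sum_{k\le n}X_k^2,
$$

and write $\bar\theta=\theta-\theta^*$. The other hypotheses are as follows.

**(B)** There is a closed ball $\mathcal B$ of positive radius, centred at $\theta^*$, such that:

- (B1) For $\theta\in\mathcal B$ and bounded measurable $h$, one has $\int h\,d\mu_\theta=\mathbb E[h(G(\theta,\xi))\pi(\theta,\xi)]$. Here $\xi$ is a random element, $\pi\ge0$, and $G,\pi$ are $C^3$ in $\theta$. On $\mathcal B$, both functions and their $\theta$-derivatives up to order three are bounded by one random variable with all moments finite.
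- (B2) The laws $\mu_\theta$, $\theta\in\mathcal B$, satisfy (2) with the same $c_0$ and $I$.
- (B3) $\nabla m_2(\theta^*)=0$. We write $H=\nabla^2m_2(\theta^*)$.

**(C)** For some $\beta\in(0,1/2]$ and every $p$, $\ \sup_k\|X_k\|_p<\infty$ and $\|\bar\theta_k\|_p\le C_p(k+1)^{-\beta}$.

**(D)** Hypothesis (C) holds with $\beta=1/2$, and for some $\gamma>0$:

- (D1) $\|\theta_k-\theta_j\|_p\le C_p\,k^{-1/2}\big((k-j)/k\big)^\gamma$ for $k/2\le j<k$ and every $p$.
- (D2) There is a centred Gaussian vector $(\Theta,N)\in\mathbb R^d\times\mathbb R$, with $N$ standard, such that
$$
\big|\mathbb E\,u(\sqrt k\,\bar\theta_k,M_k/\sqrt k)-\mathbb E\,u(\Theta,N)\big|\le Ck^{-\gamma}
$$
for every $C^3$ function $u(z)$ whose derivatives of orders $0$ to $3$ are bounded by $(1+|z|)^3$. We write $\Sigma=\mathbb E[\Theta\Theta^\top]$ and $b=\mathbb E[\Theta N]$.

**Remark 3.1.** Hypothesis (B1) concerns the law of $g(\theta,Z)$, so $g$ itself may be discontinuous. Hypothesis (B3) holds when $\theta^*$ minimizes the variance. No particular learning rule is imposed.

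Let $W_n=\sqrt n(S_n-V)/\sigma$. A star on a statistic means that it is computed with $\theta_k\equiv\theta^*$. We set $T_n=0$ when $\sigma_n=0$.

**Theorem 2.** *Assume (A), (B) and (C).*

1. *For every $\varepsilon>0$,*
$$
\sup_x|\mathbb P(T_n\le x)-\mathbb P(T_n^*\le x)|=O(n^{-2\beta+\varepsilon}),
$$
*and the same bound holds for $W_n$ and $W_n^*$.*

2. *If (D) also holds, there is $\eta>0$ such that, uniformly in $x$,*
$$
\mathbb P(T_n\le x)=\Phi(x)+\Big(\frac{p_1(x)}{\sqrt n}+\frac{p_2(x)+p_{\rm ad}(x)}{n}\Big)\Phi'(x)+O(n^{-1-\eta}). \tag{5}
$$
*Here $p_1,p_2$ are the polynomials of Theorem 1 for $\mu_{\theta^*}$, and*
$$
p_{\rm ad}(x)=\frac{b^\top Hb}{2}\,x+\frac{b\cdot\nabla m_3(\theta^*)}{3}\,x^3 .
$$

3. *Under (D), uniformly in $x$,*
$$
\mathbb P(W_n\le x)-\mathbb P(W_n^*\le x)
=-\frac{\Phi'(x)}{n}\Big[\frac{\mathcal E_n}{2}x+\Big(\frac{b^\top Hb}{4}+\frac{b\cdot\nabla m_3(\theta^*)}{6}\Big)(x^3-3x)\Big]+O(n^{-1-\eta}),
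$$
*where $\mathcal E_n=\mathbb EM_n^2-n=\frac12\operatorname{tr}(H\Sigma)\log n+O(1)$.*

**Proof.** We exchange the summands one at a time, as in Lindeberg's method. Controlling the exchanges by a concentration bound follows Bolthausen [3]. Near the end of the run a direct exchange with the oracle is too crude, so we first freeze the parameter there.

Fix $0<\varepsilon<\beta/4$ and let $n$ be large. We write $a\lesssim a'$ for $a\le Cn^{K\varepsilon}a'$, where $K$ is an absolute constant and $C$ does not depend on $n$, $x$ or the summation indices.

*Stage 1. Preliminary estimates.*

Put $d_i(\theta)=m_i(\theta)-m_i(\theta^*)$ and $[h]_l=\sup_y|h^{(l)}(y)|(1+|y|)^{-8}$. For $l\in\{3,4\}$ and $\theta,\theta'\in\mathcal B$,

$$
\Big|\int h\,d(\mu_\theta-\mu_{\theta'})-\sum_{i=2}^{l-1}\frac{h^{(i)}(0)}{i!}\big(d_i(\theta)-d_i(\theta')\big)\Big|\le C[h]_l\,|\theta-\theta'|. \tag{6}
$$

Indeed, the constant and linear Taylor terms of $h$ cancel by (A). The remainder $R$ satisfies $|R(y)|+|R'(y)|\le C[h]_l(1+|y|)^{12}$, and (6) follows by differentiating $\mathbb E[R(G)\pi]$ in $\theta$.

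By (B1) and (B3), on $\mathcal B$ we also have

$$
d_2(\theta)=\tfrac12\bar\theta^\top H\bar\theta+O(|\bar\theta|^3),\qquad d_3(\theta)=\nabla m_3(\theta^*)\cdot\bar\theta+O(|\bar\theta|^2). \tag{7}
$$

Outside $\mathcal B$, $|\bar\theta|$ is bounded below. Hence (7), and (6) with $\theta'=\theta^*$, hold for every $\theta$ once the error is multiplied by $1+m_{12}(\theta)$. At $\theta=\theta_k$ this factor is bounded in every $L^p$ by (C), so Hölder's inequality absorbs it. In particular,

$$
\|d_2(\theta_k)\|_p=O((k+1)^{-2\beta}),\qquad \|d_3(\theta_k)\|_p=O((k+1)^{-\beta}).
$$

Next, let $\hat\mu_\theta$ be the characteristic function of $\mu_\theta$. For $|t|$ below a fixed constant, $|\hat\mu_{\theta^*}(t)|\le e^{-t^2/4}$. For such $t$, (6) gives $\mathbb E|\hat\mu_{\theta_{i-1}}(t)-\hat\mu_{\theta^*}(t)|\le Ct^2n^{-\beta}$ when $n/4<i\le n$. Thus

$$
|\mathbb Ee^{\mathrm itM_i}|\le e^{-t^2/4}|\mathbb Ee^{\mathrm itM_{i-1}}|+Ct^2n^{-\beta}.
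$$

Iteration gives $|\mathbb Ee^{\mathrm itM_k}|\le e^{-cnt^2}+Cn^{-\beta}$ for $n/2\le k\le n$. By (4),

$$
\sup_y\mathbb P(y\le M_k\le y+\ell)\le C\big(\ell/\sqrt n+n^{-\beta}\big),\qquad \ell\ge1,\quad n/2\le k\le n. \tag{8}
$$

Burkholder's inequality, applied to $X_k$ and to $X_k^2-m_2(\theta_{k-1})$, gives

$$
\|M_{k+r}-M_k\|_p\le C_p\sqrt r,\qquad \|Q_n-n\|_p\le C_pn^{1-\beta}. \tag{9}
$$

So the events $\{\sigma_n=0\}$, $\{Q_n\notin[n/2,2n]\}$ and $\{|T_n|+|W_n|>n^\varepsilon\}$ have negligible probability, as do their oracle versions. When $\sigma_n>0$, we have $T_n\le x$ exactly when $M_n\le x'\sqrt{Q_n}$, where $x'=x(1+x^2/n)^{-1/2}$.

We treat both statistics together. For $T_n$, take a smooth compactly supported $\varrho$ with $\varrho(y)=\sqrt y$ on $[1/2,2]$, and put $\omega=1$. For $W_n$, take $\varrho\equiv1$ and $\omega=0$. Define

$$
\Gamma(q)=x\sqrt n\,\varrho(q/n),\qquad F(s,q)=\mathbf 1_{\{s\le\Gamma(q)\}},\qquad
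\Delta_n(x)=\mathbb EF(M_n,Q_n)-\mathbb EF(M_n^*,Q_n^*).
$$

It suffices to estimate $\Delta_n(x)$ uniformly in $|x|\le n^\varepsilon$. In this range $|\Gamma^{(l)}|\le Cn^{\varepsilon+1/2-l}$.

For $1\le\ell\le\sqrt n$, consider

$$
h(y)=F_\ell(s+y,q+y^2)=\Psi(w(y)/\ell),\qquad w(y)=\Gamma(q+y^2)-s-y.
$$

For $1\le l\le4$ we have $|w^{(l)}(y)|\lesssim\ell^{1-l}(1+|y|)^l$. Since $|w(y)-w(0)|\le C(1+|y|)^2$ and $\psi$ is a Schwartz function, we also have $|\Psi^{(l)}(w(y)/\ell)|\le C(1+|w(0)|/\ell)^{-2}(1+|y|)^4$. The chain rule gives

$$
[h]_l\lesssim\ell^{-l}\big(1+|\Gamma(q)-s|/\ell\big)^{-2},\qquad 1\le l\le4. \tag{10}
$$

*Stage 2. Freezing the parameter.*

Let $r_0=\lceil n^{2\varepsilon}\rceil$ and $n/2\le j\le n-r_0$. Let $\vartheta$ be $\mathcal F_j$-measurable with values in $\mathcal B$. Suppose that for some number $e_n\in[1/n,n^{-\beta}]$,

$$
\|\theta_k-\vartheta\|_p\le C_pe_n\qquad\text{for } j\le k<n \text{ and every } p.
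$$

Put $\tilde\theta_k=\theta_k$ for $k<j$ and $\tilde\theta_k=\vartheta$ for $k\ge j$, and let $\tilde M,\tilde Q$ be the corresponding sums. We claim that

$$
|\mathbb EF(M_n,Q_n)-\mathbb EF(\tilde M_n,\tilde Q_n)|\lesssim e_n\,n^{-\beta}. \tag{11}
$$

Let $P_k$ be the expectation of $F$ for the run with summands $X_i$ for $i\le k$ and $X(\vartheta,Z_i)$ for $i>k$. We must bound $P_n-P_j$. These runs satisfy (C), and hence (9), uniformly up to time $n$.

Consequently, let $(s,q)$ be the sum and the sum of squares of $X_1,\dots,X_k$ together with $r$ later summands, frozen or not, where $k+r\in\{n-1,n\}$. Outside an event of negligible probability,

$$
|\Gamma(q)-s-(x\sqrt n-M_k)|\le L_r:=n^{3\varepsilon}\big(\sqrt r+n^{1/2-\beta}\big). \tag{12}
$$

The $\mathcal F_k$-measurable events $\mathcal G_k=\{|\theta_k-\vartheta|\le n^\varepsilon e_n,\ |\bar\theta_k|\le n^{\varepsilon-\beta}\}$, for $j\le k<n$, also fail with negligible probability.

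First let $j<k\le n-r_0$, and put $r=n-k$ and $\ell=n^{-\varepsilon}\sqrt r$. By Lemma 1, applied given $\mathcal F_k$, we may replace $F$ by $F_\ell$ in $P_k-P_{k-1}$. Now condition on $\mathcal F_{k-1}$ and $Z_{k+1},\dots,Z_n$. The difference becomes $\int h\,d(\mu_{\theta_{k-1}}-\mu_\vartheta)$, where $h$ is as in (10) and $(s,q)$ collects all summands except the $k$th.

On $\mathcal G_{k-1}$, (B3) gives $|d_2(\theta_{k-1})-d_2(\vartheta)|\lesssim e_nn^{-\beta}$. By (6) with $l=3$ and (10),

$$
|P_k-P_{k-1}|\lesssim e_n\big(n^{-\beta}r^{-1}+r^{-3/2}\big)\,\mathbb E\big(1+|\Gamma(q)-s|/\ell\big)^{-2}+\text{negligible}.
$$

Where (12) holds, the last integrand is at most $4(1+|x\sqrt n-M_{k-1}|/L_r)^{-2}$. Cut the line into intervals of length $L_r$ and apply (8). This bounds the expectation by $\lesssim\sqrt{r/n}+n^{-\beta}$. With $j'=n-r_0$, we obtain

$$
|P_{j'}-P_j|\lesssim e_n\sum_{r=1}^n\big(n^{-\beta}r^{-1}+r^{-3/2}\big)\big(\sqrt{r/n}+n^{-\beta}\big)\lesssim e_nn^{-\beta}.
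$$

For the last $r_0$ steps we use monotonicity instead of smoothing. Let $u_r(s,q)=\mathbb EF(s+A_r,q+B_r)$, where the summands have law $\mu_\vartheta$ and $\vartheta$ is treated as fixed. Put $\tau=n^{2\varepsilon}e_n\le1$, and let $\theta\in\mathcal B$ satisfy $|\theta-\vartheta|\le n^\varepsilon e_n$.

By (B1), $\mathbb E|\pi(\theta,\xi)-\pi(\vartheta,\xi)|\le Cn^\varepsilon e_n$. Outside a set of negligible $\pi(\vartheta,\xi)\,d\mathbb P$-measure, the numbers $y=G(\theta,\xi)$ and $y'=G(\vartheta,\xi)$ satisfy $|y-y'|\le\tau$ and $|y'|\le n^\varepsilon$. For such a pair, $|\Gamma(q+y^2)-\Gamma(q+y'^2)|\le\tau$ for every $q$. Since $F$ is nonincreasing in $s$,

$$
u_{r+1}(s+2\tau,q)-\tau\le\int u_r(s+y,q+y^2)\,\mu_\theta(dy)\le u_{r+1}(s-2\tau,q)+\tau .
$$

Iterate this backwards from time $n$. Then $\mathbb E[F(M_n,Q_n)\mid\mathcal F_{j'}]$ lies between the two values $u_{r_0}(M_{j'}\pm2r_0\tau,Q_{j'})\mp r_0\tau$, up to a variable of negligible mean that accounts for the failure of some $\mathcal G_k$. By Lemma 1 with $\ell=1$, $u_{r_0}$ differs negligibly from a function that is $\|\psi\|_\infty$-Lipschitz in $s$. Up to a variable of negligible mean, therefore,

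$$
\big|\mathbb E[F(M_n,Q_n)\mid\mathcal F_{j'}]-u_{r_0}(M_{j'},Q_{j'})\big|\lesssim e_n .
$$

We use this bound on the event $\{|x\sqrt n-M_{j'}|\le L_{r_0}\}$, which has probability $\lesssim n^{-\beta}$ by (8). On its complement, (12) shows that both runs give the same value of $F$, except with negligible probability. Hence $|P_n-P_{j'}|\lesssim e_nn^{-\beta}$, and (11) follows.

*Stage 3. Comparison with the oracle, and part 1.*

Put $\ell=n^{-\varepsilon}\sqrt{n-j}$. Lemma 1, applied given $\mathcal F_j$, lets us replace $F$ by $F_\ell$ for both the frozen run and the oracle run. Exchanging their summands one at a time gives

$$
\mathbb EF(\tilde M_n,\tilde Q_n)-\mathbb EF(M_n^*,Q_n^*)
=\sum_{k=1}^n\mathbb E\int h_k\,d(\mu_{\tilde\theta_{k-1}}-\mu_{\theta^*})+\text{negligible}. \tag{13}
$$

Here $h_k(y)=F_\ell(M^{(k)}+y,Q^{(k)}+y^2)$, with

$$
M^{(k)}=\tilde M_{k-1}+M_n^*-M_k^*,\qquad Q^{(k)}=\tilde Q_{k-1}+Q_n^*-Q_k^*.
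$$

For part 1, choose $j=\lceil n/2\rceil$, $\vartheta=\theta^*$ and $e_n=n^{-\beta}$. By (6) and (10), the $k$th term of (13) is $\lesssim k^{-2\beta}n^{-1}+k^{-\beta}n^{-3/2}$ in absolute value. Summing and adding (11) gives $|\Delta_n(x)|\lesssim n^{-2\beta}$. Since $\varepsilon$ is arbitrarily small, part 1 follows.

*Stage 4. The term of order $1/n$.*

Assume (D). We may take $\gamma\le1/4$. Let $\varepsilon\le\delta\le1/4$ and $j=n-\lceil n^{1-\delta}\rceil$. Take $\vartheta=\theta_j$ if $\theta_j\in\mathcal B$, and $\vartheta=\theta^*$ otherwise; the second case has negligible probability. By (D1), Stage 2 applies with $e_n=n^{-1/2-\gamma\delta}$. The freezing error is thus $\lesssim n^{-1-\gamma\delta}$.

Write $O^*(a)$ for $O(n^{K\delta}a)$ with $K$ absolute. For random variables this is understood in every $L^p$. Put

$$
f(z)=\Psi(z\sqrt n/\ell),\qquad \zeta_k=x-M^{(k)}/\sqrt n .
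$$

The derivatives of $f$ up to order six are $O^*(1)$. We have $h_k(y)=f(w(y)/\sqrt n)$, where $w'(0)=-1$, $w'''(0)=0$ and, by (9),

$$
w(0)/\sqrt n=\zeta_k+O^*(n^{-1/2}),\qquad w''(0)=\omega xn^{-1/2}+O^*(n^{-1}).
$$

Treating $x$ as a constant, define

$$
f_2=\tfrac12(f''+\omega xf'),\qquad f_3=-\tfrac16(f'''+3\omega xf'').
$$

Then

$$
\tfrac12h_k''(0)=n^{-1}f_2(\zeta_k)+O^*(n^{-3/2}),\qquad
\tfrac16h_k'''(0)=n^{-3/2}f_3(\zeta_k)+O^*(n^{-2}),\qquad
[h_k]_4=O^*(n^{-2}).
$$

By (6) with $l=4$, the right side of (13) equals

$$
\frac1n\sum_{k=1}^n\mathbb E\big[d_2(\tilde\theta_{k-1})f_2(\zeta_k)\big]
+\frac1{n^{3/2}}\sum_{k=1}^n\mathbb E\big[d_3(\tilde\theta_{k-1})f_3(\zeta_k)\big]+O^*(n^{-3/2}). \tag{14}
$$

Fix $k$ and let $i=i(k)=\min(k-1,j)$. The variable $\tilde\theta_{k-1}$ is $\mathcal F_i$-measurable and equals $\theta_i$ except with negligible probability. Given $\mathcal F_i$, the difference $M^{(k)}-M_i$ is a sum of $n-i-1$ independent centred variables with laws $\mu_\vartheta$ or $\mu_{\theta^*}$. Their third absolute moments are bounded, and their total variance is $n-i+O(1)$ in every $L^p$.

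Lindeberg's method therefore replaces this sum by $\sqrt{n-i}\,N'$, with $N'$ an independent standard normal variable. The conditional means of $f_2(\zeta_k)$ and $f_3(\zeta_k)$ change by $O^*(n^{-1/2})$, so (14) changes by $O^*(n^{-3/2})$.

For $a\in\{2,3\}$ and $i\ge1$, the new conditional mean is $\mathbb Ef_a(x-N)+\chi_{a,i}(M_i/\sqrt i)$, where

$$
\chi_{a,i}(z)=\mathbb Ef_a\big(x-\sqrt{i/n}\,z-\sqrt{1-i/n}\,N'\big)-\mathbb Ef_a(x-N).
$$

For $i=0$ it is simply $\mathbb Ef_a(x-N)$. We have

$$
\mathbb E\chi_{a,i}(N)=0,\qquad
\mathbb E\chi_{a,i}'(N)=-\sqrt{i/n}\;\mathbb Ef_a'(x-N),\qquad
\mathbb E\chi_{a,i}''(N)=\frac in\,\mathbb Ef_a''(x-N).
$$

Moreover $\chi_{a,i}(z)/(1+|z|)$ and the first three derivatives of $\chi_{a,i}$ are $O^*(\sqrt{i/n})$, uniformly in $z$.

Gaussian integration by parts (Stein's identity, which also drives [13]) gives

$$
\mathbb E[\Theta\,\chi(N)]=b\,\mathbb E\chi'(N),\qquad
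\mathbb E[\Theta^\top H\Theta\,\chi(N)]=\operatorname{tr}(H\Sigma)\,\mathbb E\chi(N)+b^\top Hb\;\mathbb E\chi''(N).
$$

Combining these identities with (7) and (D2), we get for $i\ge1$

$$
\begin{aligned}
\mathbb E\big[d_2(\theta_i)\chi_{2,i}(M_i/\sqrt i)\big]&=\frac{b^\top Hb}{2n}\,\mathbb Ef_2''(x-N)+O^*(n^{-1/2}i^{-1/2-\gamma}),\\
\mathbb E\big[d_3(\theta_i)\chi_{3,i}(M_i/\sqrt i)\big]&=-\frac{b\cdot\nabla m_3(\theta^*)}{\sqrt n}\,\mathbb Ef_3'(x-N)+O^*(n^{-1/2}i^{-\gamma}),\\
\mathbb E\,d_2(\theta_i)&=\frac{\operatorname{tr}(H\Sigma)}{2i}+O(i^{-1-\gamma}),\qquad
\mathbb E\,d_3(\theta_i)=O(i^{-1/2-\gamma}).
\end{aligned}
$$

Since $\mathcal E_n=\sum_{i<n}\mathbb E\,d_2(\theta_i)$, the last line gives the stated behaviour of $\mathcal E_n$. It also gives $\sum_k\mathbb E\,d_2(\theta_{i(k)})=\mathcal E_n+O(n^{-\delta})$. Hence (14) equals

$$
\frac1n\Big[\big(\mathcal E_n+O(n^{-\delta})\big)\mathbb Ef_2(x-N)+\frac{b^\top Hb}{2}\,\mathbb Ef_2''(x-N)-b\cdot\nabla m_3(\theta^*)\,\mathbb Ef_3'(x-N)\Big]+O^*(n^{-1-\gamma}).
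$$

The Fourier transform of $f'$ equals $1$ on $\{|t|\le\sqrt n/\ell\}$, and $\sqrt n/\ell\ge n^{\delta/2}$. So $\mathbb Ef^{(l)}(x-N)-\Phi^{(l)}(x)$ is negligible for each $l\ge1$, uniformly in $x$. In particular, $\mathbb Ef_2(x-N)$ is bounded.

Choose $\delta$ so that $K\delta<\gamma/2$, and then $\varepsilon$ so that $K\varepsilon<\gamma\delta/2$. Adding the freezing error, we obtain for some $\eta\in(0,1/2)$

$$
\begin{aligned}
n\Delta_n(x)={}&\frac{\mathcal E_n}{2}\big(\Phi''+\omega x\Phi'\big)
+\frac{b^\top Hb}{4}\big(\Phi^{(4)}+\omega x\Phi'''\big)\\
&+\frac{b\cdot\nabla m_3(\theta^*)}{6}\big(\Phi^{(4)}+3\omega x\Phi'''\big)+O(n^{-\eta}),
\end{aligned} \tag{15}
$$

with all derivatives evaluated at $x$. For $\omega=0$ this is part 3. For $\omega=1$ we use

$$
\Phi''+x\Phi'=0,\qquad \Phi^{(4)}+x\Phi'''=2x\Phi',\qquad \Phi^{(4)}+3x\Phi'''=2x^3\Phi'.
$$

The right side of (15) becomes $p_{\rm ad}(x)\Phi'(x)+O(n^{-\eta})$. Passing from $x$ to $x'$ changes it by $O(n^{3\varepsilon-1})$. Adding (3) proves part 2. ∎

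**Remark 3.2 (the exponent in part 1 is optimal).** For $\beta=1/2$, see Section 5.2. Let $\beta<1/2$, and suppose that $u^\top Hu>0$ for a vector $u$, scaled so that $\theta^*+2u\in\mathcal B$. For each $n$ of the form $4^{2^i}$, $i\ge1$, put

$$
\theta_k=\theta^*+n^{-\beta}\big(1+\sin(2M_{n/4}/\sqrt n)\big)^{1/2}u,\qquad n/4\le k<n/2.
$$

Put $\theta_k=\theta^*$ at all other times. Then (C) holds.

Take such an $n$, with $x=0$, $j=n/2$ and $\vartheta=\theta^*$. There is no freezing error, and $\Gamma=0$. Define $f$ and $\zeta_k$ as in Stage 4, with $\ell=n^{-\varepsilon}\sqrt{n/2}$. By (13) and (6),

$$
\Delta_n(0)=\frac1{2n}\sum_{n/4<k\le n/2}\mathbb E\big[d_2(\theta_{k-1})f''(\zeta_k)\big]+O(n^{K\varepsilon-1/2-\beta}),
$$

where the remainder includes the earlier blocks. Expand $d_2$ by (7). Lindeberg's method then replaces $(2M_{n/4}/\sqrt n,-\zeta_k)$ by a standard normal pair $(N_1,N_2)$ with correlation $1/2$, at a cost $\lesssim n^{-2\beta}(n^{-1/2}+n^{-2\beta})$ in each expectation. Since $\mathbb E[\sin N_1\mid N_2=y]=e^{-3/8}\sin(y/2)$, taking $\varepsilon$ small gives

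$$
\mathbb P(T_n\le0)-\mathbb P(T_n^*\le0)\sim\frac{e^{-3/8}\,\Phi'(0)}{32}\,u^\top Hu\;n^{-2\beta}
$$

along these values of $n$.

## 4 Applications

### 4.1 Importance Sampling

Let $Z\sim\mathcal N(0,I_d)$ and $V=\mathbb E\varphi(Z)$. The change of drift used in [1] is

$$
g(\theta,z)=\varphi(z+\theta)e^{-\theta\cdot z-|\theta|^2/2},\qquad
s_p(\theta):=\mathbb E\,g^p(\theta,Z)=\mathbb E\big[\varphi^p(Z)e^{-(p-1)\theta\cdot Z+(p-1)|\theta|^2/2}\big].
$$

Our first condition on the payoff is:

**(P1)** $\varphi(Z)$ has all moments finite and is not almost surely zero.

By [7, Proposition 4.1], $s_2$ is then smooth and $\nabla^2s_2\ge\lambda_0I_d$ for some $\lambda_0>0$. Let $\theta^*$ be its minimizer, let $J=\nabla^2s_2(\theta^*)$, and let $\lambda$ be the smallest eigenvalue of $J$. We also assume:

**(P2)** On some open ball, $\varphi$ is $C^1$ and $\varphi(z)e^{-\theta^*\cdot z}$ is not constant.

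**(P3)** For some $\kappa>0$, $\ \|\varphi(Z+\theta)-\varphi(Z+\theta^*)\|_2\le C|\theta-\theta^*|^\kappa$ near $\theta^*$.

These conditions hold for a basket call with positive strike in the Black–Scholes model, and for the digital option of Section 5.2.

**Proposition 4.1.** *Conditions (P1) and (P2) imply (A) and (B).*

*Proof.* The change of drift preserves the mean, and $\sigma>0$ by (P2). For (B1), take $\xi=Z$ and

$$
G(\theta,z)=\big(\varphi(z)e^{-\theta\cdot z+|\theta|^2/2}-V\big)/\sigma,\qquad \pi(\theta,z)=e^{\theta\cdot z-|\theta|^2/2}.
$$

The required moments are finite by (P1). Condition (B3) holds because $\theta^*$ is a minimizer.

By (P2), some partial derivative of $G(\theta^*,\cdot)$, say the first, is nonzero at a point $z^0$ of the ball. Let $z_1$ range over a short interval around $z_1^0$, and let $(\theta,z_2,\dots,z_d)$ be close enough to $(\theta^*,z_2^0,\dots,z_d^0)$. Then $z_1\mapsto G(\theta,z)$ is monotone, has bounded derivative, and covers a fixed interval $I$. The $\mathcal N(\theta,I_d)$ density is bounded below in this region. A change of variable in $z_1$ gives (B2). ∎

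### 4.2 Finance

For option pricing, [1] learns $\theta^*$ by a Robbins–Monro algorithm with Chen's random truncations. We allow either of two unbiased estimates of $\nabla s_2$, the first from [1] and the second from [7]:

$$
U^{(1)}(\theta,z)=(\theta-z)\varphi^2(z)e^{-\theta\cdot z+|\theta|^2/2},\qquad U^{(2)}(\theta,z)=-z\,g^2(\theta,z).
$$

Write $U$ for the chosen one. By (P1), Hölder's inequality and interpolation in (P3), for every $p$ there is $\kappa_p>0$ such that, for all $\theta$,

$$
\begin{gathered}
\|g(\theta,Z)\|_p+\|U(\theta,Z)\|_p\le C_pe^{C_p|\theta|^2},\\
\|g(\theta,Z)-g(\theta^*,Z)\|_p+\|U(\theta,Z)-U(\theta^*,Z)\|_p\le C_pe^{C_p|\theta|^2}|\bar\theta|^{\kappa_p}.
\end{gathered} \tag{16}
$$

The derivatives of $s_2$ up to order three are also $O(e^{C|\theta|^2})$.

Let $(R_i)_{i\ge0}$ be positive radii increasing to infinity, and fix $\theta_0,x^1,x^2$ in the ball of radius $R_0$. Let $\nu_k$ be the number of resets up to time $k$. The algorithm is

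$$
\theta_k'=\theta_{k-1}-\frac\alpha k\,U(\theta_{k-1},Z_k),\qquad
\theta_k=\begin{cases}\theta_k'&\text{if }|\theta_k'|\le R_{\nu_{k-1}},\\ x^1\text{ or }x^2&\text{otherwise (a reset)},\end{cases} \tag{17}
$$

where the reset point is chosen by the parity of $\nu_{k-1}$.

**Proposition 4.2.** *Assume (P1)–(P3). Assume also that $R_i=O(\sqrt i)$ and that no $R_i$ equals $|\theta^*|$.*

1. *For every $\alpha>0$, (C) holds for every $\beta\in(0,1/2]$ with $\beta<\alpha\lambda$.*
2. *If $2\alpha\lambda>1$, then (D) holds with $b=-J^{-1}v/\sigma$, where $v=\mathbb E[U(\theta^*,Z)g(\theta^*,Z)]$. Hence (5) holds with*
$$
p_{\rm ad}(x)=\frac1{\sigma^4}\Big(\frac{v^\top J^{-1}v}{2}\,x-\frac{v^\top J^{-1}\nabla s_3(\theta^*)}{3}\,x^3\Big). \tag{18}
$$
*This polynomial does not depend on $\alpha$, the radii or the starting points.*

*Proof.* Asymptotic normality of truncated algorithms is proved in [8]. The linearization below is the classical one, but we need it with moments and rates.

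Put $U_k=U(\theta_{k-1},Z_k)$ and $D_k=U_k-\nabla s_2(\theta_{k-1})$. Strong convexity gives

$$
|\theta_k'-\theta^*|^2\le\Big(1-\frac{2\alpha\lambda_0}{k}\Big)|\bar\theta_{k-1}|^2+E_k,\qquad
E_k=-\frac{2\alpha}{k}\,\bar\theta_{k-1}\cdot D_k+\frac{\alpha^2}{k^2}|U_k|^2. \tag{19}
$$

*Stage 1. The number of resets.* Let $a=1+\max(|x^1-\theta^*|,|x^2-\theta^*|)$, and choose $i_0\ge1$ with $R_{i_0}>|\theta^*|+a$. Suppose that reset number $i\ge i_0$ occurs at time $t$, so that $t\ge i$.

A further reset requires a proposal outside the ball of centre $\theta^*$ and radius $a$. At the first such time $k$, (19) gives $E_{t+1}+\dots+E_k\ge1$. Until then, the conditional second moments of the gradient estimates are bounded. By the inequalities of Doob and Markov, this event has conditional probability at most $C/i$.

The total number $\nu$ of resets therefore satisfies $\mathbb P(\nu\ge i+1)\le(C/i)\,\mathbb P(\nu\ge i)$ for $i\ge i_0$. So $\nu$ has all exponential moments. Since $|\theta_k|^2\le R_\nu^2\le C(1+\nu)$, so does $\sup_k|\theta_k|^2$. By (16), $X_k$, $U_k$ and $D_k$ are bounded in every $L^p$.

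*Stage 2. A first rate.* By Burkholder's inequality, $\sup_{k>l}|E_{l+1}+\dots+E_k|$ is $O(l^{-1/2})$ in every $L^p$. Let $\Omega_l$ be the event that this supremum is at most $l^{-1/3}$ and that $\sup_k|\bar\theta_k|^2\le l$. Then $\mathbb P(\Omega_l^c)=O(l^{-A})$ for every $A$.

Work on $\Omega_l$ with $l$ large. If $k>t\ge l$ and no reset occurs strictly between $t$ and $k$, then (19) and summation by parts give

$$
|\theta_k'-\theta^*|^2\le\Big(\frac{t+1}{k+1}\Big)^{2\alpha\lambda_0}|\bar\theta_t|^2+2l^{-1/3}. \tag{20}
$$

In particular, a reset of rank at least $i_0$ after time $l$ is the last one. So there are at most $i_0$ resets after time $l$.

Suppose next that no reset occurs in $(t,t']$, where $t'=\lceil(t+1)l^{1/(\alpha\lambda_0)}\rceil$. Then $|\bar\theta_{t'}|^2\le3l^{-1/3}$. The number $|\theta^*|$ is at positive distance from the set of radii, and $\theta_{t'}$ lies in the current truncation ball. Hence that ball contains the whole set $\{|\bar\theta|^2\le3l^{-1/3}\}$. By (20), no further reset occurs and the bound persists.

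Consequently there is a constant $K$, independent of $l$, such that on $\Omega_l$ no reset occurs from time $l^K$ on, and $|\bar\theta_k|^2\le3l^{-1/3}$ for $k\ge l^K$. Take $l=\lfloor k^{1/K}\rfloor$. The probability of a reset at time $k$ is then $O(k^{-A})$ for every $A$. Also $\|\bar\theta_k\|_p=O(k^{-c})$ for every $p$, with $c=1/(6K)$.

*Stage 3. Linearization.* Let $\Pi_{k,i}=\prod_{l=i+1}^k(I_d-\alpha J/l)$. Its norm is at most $C((i+1)/k)^{\alpha\lambda}$. We can write

$$
\bar\theta_k=\Pi_{k,0}\bar\theta_0-\sum_{i=1}^k\frac\alpha i\,\Pi_{k,i}D_i+\sum_{i=1}^k\Pi_{k,i}\rho_i , \tag{21}
$$

where $\rho_i$ contains the Taylor remainder of $\nabla s_2$ and the jump at a reset. By the first two stages,

$$
\|\rho_i\|_p\le C_p\big(i^{-1}\|\bar\theta_{i-1}\|_{4p}^2+i^{-2}\big).
$$

The first two terms of (21) are $O(k^{-\beta})$ in every $L^p$, for each $\beta\le1/2$ with $\beta<\alpha\lambda$. If $\|\bar\theta_k\|_p=O(k^{-c})$ for all $p$, with $c\le1/2$, then the last term is $O(k^{-c'})$ for every $c'<\min(2c,\alpha\lambda)$. Finitely many repetitions of this bound prove part 1.

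Now let $2\alpha\lambda>1$. Summing (17) gives $\|\theta_k-\theta_j\|_p\le C_p\sqrt{k-j}/k$ for $k/2\le j<k$, which implies (D1).

The first and last terms of (21) are $O(k^{-1/2-\gamma})$ for some $\gamma>0$. By (16), both $\|D_i-U(\theta^*,Z_i)\|_2$ and $\|X_i-X(\theta^*,Z_i)\|_2$ decay as a power of $i$, and both differences are martingale differences. After decreasing $\gamma$, the vector $(\sqrt k\,\bar\theta_k,M_k/\sqrt k)$ is therefore within $O(k^{-\gamma})$ in $L^2$ of

$$
\sum_{i=1}^k\Big(-\frac{\alpha\sqrt k}{i}\,\Pi_{k,i}U(\theta^*,Z_i),\ \frac{X(\theta^*,Z_i)}{\sqrt k}\Big).
$$

Both vectors are bounded in every $L^p$, so it suffices to prove (D2) for this sum. Its terms are independent and centred. Their coefficients are $O(k^{-\gamma})$ and have a bounded sum of squares. Lindeberg's method replaces the sum by a Gaussian vector of the same covariance, with error $O(k^{-\gamma})$ on the test functions of (D2).

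It remains to see that this covariance converges at a polynomial rate. Work in an eigenbasis of $J$, with eigenvalues $\lambda_r$. The diagonal entries of $\Pi_{k,i}$ are $(i/k)^{\alpha\lambda_r}(1+O(1/i))$. Comparison of sums with integrals shows that the first block converges at such a rate to

$$
\Sigma_{rs}=\frac{\alpha^2\operatorname{cov}(U(\theta^*,Z))_{rs}}{\alpha\lambda_r+\alpha\lambda_s-1}.
$$

For the cross block, telescoping gives $\sum_{i\le k}(\alpha/i)\Pi_{k,i}=J^{-1}(I_d-\Pi_{k,0})$. Its limit is therefore $b=-J^{-1}v/\sigma$, again at a polynomial rate. This proves (D2).

Finally, $H=J/\sigma^2$ and $\nabla m_3(\theta^*)=\nabla s_3(\theta^*)/\sigma^3$, which gives (18). ∎

## 5 Practical considerations and an example

### 5.1 A Corrected Confidence Interval

The polynomial $p_1$ is even, while $p_2$ and $p_{\rm ad}$ are odd. Under (A)–(D), formula (5) therefore gives, uniformly in $x\ge0$,

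$$
\mathbb P(|T_n|\le x)=2\Phi(x)-1+\frac2n\big(p_2(x)+p_{\rm ad}(x)\big)\Phi'(x)+O(n^{-1-\eta}). \tag{22}
$$

If $\operatorname{tr}(H\Sigma)>0$, part 3 of Theorem 2 shows that an interval built with the true $\sigma$ loses coverage of order $(\log n)/n$ relative to its oracle version. In this respect it is better to estimate the variance even when its limit is known.

In the setting of Proposition 4.2, part 2, the term of order $1/n$ can be estimated from the same run. The constants in $p_2+p_{\rm ad}$ are smooth functions of $s_1,\dots,s_4$ and $\nabla s_3$ at $\theta^*$, together with $J$ and $v$. These are the means at $\theta^*$ of

$$
g,\ g^2,\ g^3,\ g^4,\qquad -2Zg^3,\qquad (I_d+ZZ^\top)g^2,\qquad Ug .
$$

Fix $x>0$. Replace each mean by its average along $(\theta_{k-1},Z_k)_{k\le n}$, and let $\hat p_n$ be the resulting value of $p_2(x)+p_{\rm ad}(x)$. Set $\hat p_n=0$ if this value is undefined.

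**Corollary 5.1.** *Under the hypotheses of Proposition 4.2 with $2\alpha\lambda>1$, there is $\eta'>0$ such that*

$$
\mathbb P\Big(|S_n-V|\le\Big(x-\frac{\hat p_n}{n}\Big)\frac{\sigma_n}{\sqrt n}\Big)=2\Phi(x)-1+O(n^{-1-\eta'}).
$$

*Proof.* The error of each average splits into a martingale part and an average of conditional biases. The first is $O(n^{-1/2})$ in every $L^p$. By (16), the Cauchy–Schwarz inequality and (C), the second is $O(n^{-c})$ in every $L^p$, with $c>0$ independent of $p$.

For small $\eta'>0$, it follows that $|\hat p_n-p_2(x)-p_{\rm ad}(x)|\le n^{-\eta'}$ except with negligible probability. Now apply (22) at the two deterministic thresholds $x-(p_2(x)+p_{\rm ad}(x)\pm n^{-\eta'})/n$. ∎

For $U^{(2)}$ we have $\nabla s_3(\theta^*)=2v$, so

$$
p_{\rm ad}(x)=\frac{v^\top J^{-1}v}{6\sigma^4}\,(3x-4x^3).
$$

Whenever $v\ne0$, adaptation with this gradient estimate lowers the two-sided coverage at order $1/n$ for every $x>\sqrt3/2$.

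### 5.2 A Digital Option

Take $d=1$ and $\varphi(z)=\mathbf 1_{\{z>K\}}$. Then

$$
s_p(\theta)=e^{p(p-1)\theta^2/2}\big(1-\Phi(K+(p-1)\theta)\big).
$$

Let $h=\Phi'/(1-\Phi)$. We have $h'<1$, because $1-h'(t)$ is the variance of $Z$ given $Z>t$. The optimal drift solves $2\theta^*=h(K+\theta^*)$, so $\theta^*>0$. Conditions (P1)–(P3) hold with $\kappa=1/2$. Moreover $h(K+2\theta^*)<3\theta^*$, and hence

$$
s_3'(\theta^*)=2s_3(\theta^*)\big(3\theta^*-h(K+2\theta^*)\big)>0.
$$

For Arouna's gradient estimate $U^{(1)}$,

$$
v=\mathbb E\big[(\theta^*-Z)e^{-2\theta^*Z}\mathbf 1_{\{Z>K\}}\big]=\tfrac12e^{-(\theta^*)^2}s_3'(\theta^*)>0.
$$

With radii and steps as in Proposition 4.2, part 2, formula (18) becomes

$$
p_{\rm ad}(x)=\frac{v^2}{6\sigma^4J}\big(3x-4e^{(\theta^*)^2}x^3\big).
$$

For every $K$, the Kolmogorov distance between $T_n$ and $T_n^*$ is thus of exact order $1/n$.

## 6 Conclusion

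Under (A)–(C), a learning error of order $n^{-\beta}$ changes the law of the studentized estimator by at most $O(n^{-2\beta+\varepsilon})$. Under (D), the change has an explicit leading term of order $1/n$, and it depends on the learning rule only through the covariance $b$. For the truncated Robbins–Monro algorithm, under the conditions of Proposition 4.2 with $2\alpha\lambda>1$, this term does not depend on $\alpha$ and can be removed from two-sided intervals.

We have not tried to minimize the number of moments or to optimize $\eta$. For slower learning, including $2\alpha\lambda\le1$, we prove only the bound in part 1 of Theorem 2 and do not identify the leading correction.

## References

[1] B. AROUNA. Adaptative Monte Carlo method, a variance reduction technique. *Monte Carlo Methods Appl.*, 10:1–24, 2004.

[2] R. N. BHATTACHARYA and J. K. GHOSH. On the validity of the formal Edgeworth expansion. *Ann. Statist.*, 6:434–451, 1978.

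[3] E. BOLTHAUSEN. Exact convergence rates in some martingale central limit theorems. *Ann. Probab.*, 10:672–688, 1982.

[4] B. DELYON and F. PORTIER. Asymptotic optimality of adaptive importance sampling. *NeurIPS*, 2018. arXiv:1806.00989.

[5] X. FAN and Q.-M. SHAO. Berry–Esseen bounds for self-normalized martingales. arXiv:1712.03667, 2017.

[6] P. HALL. *The Bootstrap and Edgeworth Expansion*. Springer, 1992.

[7] B. LAPEYRE and J. LELONG. A framework for adaptive Monte Carlo procedures. *Monte Carlo Methods Appl.*, 17:77–98, 2011. arXiv:1001.3551.

[8] J. LELONG. Asymptotic normality of randomly truncated stochastic algorithms. *ESAIM Probab. Stat.*, 17:105–119, 2013.

[9] P. A. MYKLAND. Asymptotic expansions for martingales. *Ann. Probab.*, 21:800–818, 1993.

[10] P. A. MYKLAND. Martingale expansions and second order inference. *Ann. Statist.*, 23:707–731, 1995.

[11] V. V. PETROV. *Limit Theorems of Probability Theory*. Oxford University Press, 1995.

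[12] L. WANG, Y. CHEN, and J. LU. Sharp characterization of bias in post-bandit inference. arXiv:2608.01069, 2026.

[13] M. WOODROOFE. Very weak expansions for sequentially designed experiments: linear models. *Ann. Statist.*, 17:1087–1102, 1989.

[14] M. WOODROOFE and D. S. COAD. Corrected confidence sets for sequentially designed experiments. *Statistica Sinica*, 7:53–74, 1997.

[15] N. YOSHIDA. Malliavin calculus and asymptotic expansion for martingales. *Probab. Theory Related Fields*, 109:301–342, 1997.
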